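# Tight Generalization Bounds for Learning the Highest Label and Rest Label Description Degrees

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang and Geng [2021] bound the classification error of a Label Distribution Learning (LDL) model through either the **highest label** or the **rest label description degrees**. For $m$ labels, $n$ examples and scores bounded by $B$, both bounds have a remainder of order $m^2B/\sqrt n$. We strengthen them in two ways. First, we introduce a joint empirical loss $r$ that never exceeds the leading terms of their highest-label bound. Second, we determine the optimal remainder. With $a=mB^2/n$, it has order $\sqrt{ra}$ for $r\ge a$. It then falls to $a/\ln(ea/r)$, and it enters a third regime when $r$ is very small. This also removes the factor $\ln^3(eBmn)$ that multiplies $a$ in the optimistic bounds for multi-output prediction. Lower bounds match all three regimes up to universal constants, for every $m$, once $B$ exceeds a polylogarithmic threshold.

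## 1 Introduction

A single label often describes an instance poorly, since several labels may apply to different extents. Label Distribution Learning (LDL) [Geng, 2016] records these extents in a probability vector, whose entries are called description degrees. To classify with LDL, one fits a model to such vectors and predicts the label with the largest fitted degree. Wang and Geng [2019] related the error of this rule to the $L_1$-norm loss. Later, Wang and Geng [2021] split the target into the highest label and the rest degrees. They fitted both parts in their method LDL-HR and proved one generalization bound for each part.

These two bounds leave open the **optimal rate**. They grow quadratically in the number of labels, and their remainders stay the same however well the model fits. General tools give partial answers. Vector contraction makes the dependence on $m$ linear [Maurer, 2016], and covering arguments make it $\sqrt m$ up to logarithms [Lei *et al.*, 2019]. The strongest applicable result we know is due to Reeve and Kabán [2020], who extend the optimistic rates of Srebro *et al.* [2010] to vector outputs at the cost of a cubed logarithm. Bounds that are tight up to constants are known for the margin error of binary halfspaces [Grønlund *et al.*, 2020; Larsen and Schalburg, 2025], but they cover neither many labels nor description degrees.

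To find the optimal rate, we write the softmax model **exactly** as the average of a randomized LDL model. Gaussian perturbation of the weights is a standard PAC-Bayes device [Langford and Shawe-Taylor, 2002; McAllester, 2003]. For the binary probit loss it gives an identity [Germain *et al.*, 2009]. For other losses one usually returns to the deterministic model through a margin or smoothness argument [Biggs and Guedj, 2022; Lemire Paquin *et al.*, 2026]. Our identity needs no such step and holds for any number of labels.

This paper makes three contributions. First, we bound the error by a joint loss that uses both parts of the label distribution (Theorem 1). Second, we prove the softmax identity (Theorem 2) and derive our main generalization bound from it (Theorem 3). Third, we show that the remainder in this bound is optimal (Theorem 4), and that the bound gives the minimax rate in the realizable case (Theorem 5).

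## 2 Preliminaries

### 2.1 Notations

Instances $x\in\mathbb R^q$ satisfy $\|x\|_2\le\Lambda_1$, and the labels are $[m]=\{1,\dots,m\}$ with $m\ge2$. The description degrees are $d_x^j=\mathbb P(y=j\mid x)$. Let $y_x$ and $y'_x$ be the labels with the highest and second highest degree. All ties are broken by a fixed rule. The training set consists of $n$ i.i.d. instances with their label distributions, and $\hat{\mathbb E}$ is the average over it. Put
$$L_1^*=\mathbb E[1-d_x^{y_x}],\qquad L_2^*=\mathbb E[1-d_x^{y'_x}],$$
and let $\hat L_1,\hat L_2$ be their empirical versions. Thus $L_1^*$ is the Bayes error.

A matrix $W=[w_1,\dots,w_m]$ defines the maximum entropy model $h_x=\mathrm{SF}(W^\top x)$, where SF is the softmax. Let $\mathcal H$ be the set of models with $\|w_j\|_2\le\Lambda_2$ for all $j$. We write
$$A(W)=\Lambda_1^2\|W\|_{\mathrm F}^2,\qquad B=\Lambda_1\Lambda_2,$$
so $A(W)\le mB^2$ on $\mathcal H$. Throughout, $\delta\in(0,1)$, and $c,C$ are positive universal constants whose values may change.

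### 2.2 LDL and Classification

The model $h$ induces the classifier $f(x)=\arg\max_jh_x^j$, with error $R(h)=\mathbb E[1-d_x^{f(x)}]$. Define
$$u_h(x)=1-h_x^{y_x},\qquad \ell_h(x)=\sum_{j\ne y_x}|h_x^j-d_x^j|.$$
The $L_1$ distance from $h_x$ to the point mass at $y_x$ is $2u_h(x)$. The empirical losses on the highest label and on the rest degrees are therefore $\hat R(h)=2\hat{\mathbb E}u_h$ and $\bar R(h)=\hat{\mathbb E}\ell_h$.

Theorems 1 and 2 of Wang and Geng [2021] state that
$$R(h)\le L_1^*+2\mathbb Eu_h,\qquad R(h)\le L_2^*+\mathbb E\ell_h. \tag{1}$$
Their Theorems 3 and 4 state that each of
$$R(h)\le \hat R(h)+\hat L_1+\epsilon,\qquad R(h)\le\bar R(h)+\hat L_2+\epsilon \tag{2}$$
holds on all of $\mathcal H$ with probability at least $1-\delta$, where
$$\epsilon=\frac{4\sqrt2\,m^2B}{\sqrt n}+2\sqrt{\frac{\ln(4/\delta)}{2n}}.$$
Our goal is to improve Eq. (2).

## 3 The Joint Analysis

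We first merge the two losses, and then control the highest label and the rest degrees in turn. All proofs are collected in the **Supplementary Material** after the references.

### 3.1 Combine the Two Losses

Define the **joint loss**
$$\tilde R(h)=\tfrac12\hat R(h)+\bar R(h).$$
This is half the sum of the two $L_1$ terms of LDL-HR when its trade-off parameter $\lambda_3$ equals 2.

**Theorem 1.** *Every LDL function $h$ satisfies $R(h)\le\mathbb E[u_h+\ell_h]$. Moreover,*
$$\hat L_1\le\tilde R(h)\le\hat L_1+\min\{\hat R(h),\,2\bar R(h)\}. \tag{3}$$

Unlike Eq. (1), the first inequality needs no separate Bayes error term. Both of its sides equal $L_1^*$ if $h$ outputs the true label distribution, and also if $h$ outputs the point mass at the highest label. Hence neither coefficient can be reduced.

### 3.2 Bound the Highest Label

The next theorem is the key tool. It allows an offset $o$ in the scores, which we need in Section 3.3.

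**Theorem 2.** *There are probability vectors $\pi_\theta(x,o)$ indexed by a parameter $\theta$, a distribution $P$ on $\theta$, and distributions $Q_W$, such that for all $W$, all $\|x\|_2\le\Lambda_1$ and all $o\in\mathbb R^m$,*
$$\mathrm{SF}(W^\top x+o)=\mathbb E_{\theta\sim Q_W}\pi_\theta(x,o),\qquad \mathrm{KL}(Q_W\|P)=A(W).$$

By Theorem 2, PAC-Bayes bounds for losses that are linear in $h_x$ apply directly to the deterministic model. The theorem is related to the fact that the logistic law is a Gaussian scale mixture [Andrews and Mallows, 1974]. Its proof inverts the noise by a differential operator, as in deconvolution of Laplace noise [Stefanski and Carroll, 1990]. The main point is that the inverted softmax stays nonnegative for every $m$.

**Lemma 1.** *With probability at least $1-\delta$, for all $W$, with $K=A(W)+\ln(e/\delta)$,*
$$\mathbb Eu_h\le\hat{\mathbb E}u_h+7\sqrt{\hat{\mathbb E}u_h\cdot K/n}+3K/n.$$

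When the empirical loss is very small, a larger perturbation does better. The next lemma adapts the classical PAC-Bayes margin argument to this case.

**Lemma 2.** *With probability at least $1-\delta$, for all $W$, $v>0$ and $\kappa\in(0,1]$,*
$$\mathbb P(f(x)\ne y_x)\le4\left(e^{\kappa^2v}m^{1-\kappa}\hat R(h)^\kappa+\frac{A(W)}{2vn}+\frac{\ln(1/\delta)}n\right).$$

### 3.3 Bound the Rest Label Description Degrees

The loss $\ell_h$ is neither linear nor smooth in $h_x$. We isolate its nonlinear part, the **overlap** $O_h(x)=\sum_{j\ne y_x}\min\{h_x^j,d_x^j\}$, through the identity
$$\ell_h(x)=u_h(x)+(1-d_x^{y_x})-2O_h(x). \tag{4}$$

**Lemma 3.** *With probability at least $1-\delta$, for all $W$, with $K$ as in Lemma 1,*
$$\hat{\mathbb E}O_h-\mathbb EO_h\le13\sqrt{L_1^*K/n}+2K/n.$$

The cost of fitting the rest degrees is thus governed by their expected total mass, which is the Bayes error.

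## 4 Generalization

For $r,a>0$, define
$$t=\ln\left(1+\sqrt{a/r}\right),\qquad g=\ln m+\ln\left(e+t^2/a\right),\qquad \Psi(r,a)=\frac at\min\left\{1,\frac gt\right\}.$$
The inequality $\ln(1+z)\ge z/(1+z)$ gives $\Psi(r,a)\le\sqrt{ra}+a$. Up to universal constants,
$$\Psi(r,a)\asymp\begin{cases}\sqrt{ra}&\text{if }a\le r,\\ a/\ln(ea/r)&\text{if }a>r\text{ and }t\le g,\\ ag/\ln^2(ea/r)&\text{if }t>g.\end{cases}$$

**Theorem 3 (main result).** *There is a universal constant $C$ with the following property. Let $b=\ln(e/\delta)/n$ and*
$$U(r,a)=r+C\left(\Psi(r,a)+\sqrt{rb}+b\right).$$
*With probability at least $1-\delta$, for all $W$ and all positive $a\ge A(W)/n$,*
$$R(h)\le U(r,a)\qquad\text{for all }r\ge\min\{\tilde R(h),\ \bar R(h)+\hat L_2\}, \tag{5}$$
$$R(h)\le L_1^*+U(r,a)\qquad\text{for all }r\ge\hat R(h). \tag{6}$$
*In particular, $a=mB^2/n$ is admissible for all $h\in\mathcal H$.*

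By Eq. (3), we may take $r=\hat R(h)+\hat L_1$ or $r=\bar R(h)+\hat L_2$ in Eq. (5). This gives both bounds of Eq. (2) with the new remainder. The choice $r=\tilde R(h)$ improves the leading terms of the first bound as well.

We may also take $r=\hat L_1+2\bar R(h)$, so the rest degrees alone can certify an error close to the Bayes error. The second bound of Eq. (2) is never below $1/2$, because $\hat L_2\ge1/2$.

In Eq. (6) the remainder does not depend on the Bayes error at all. Lemma 1 and Eq. (1) give a simpler version of it with explicit constants:
$$R(h)\le L_1^*+\hat R(h)+10\sqrt{\hat R(h)K/n}+6K/n.$$

## 5 Tightness

### 5.1 Lower Bounds

In this section $a=mB^2/n$, and the dimension $q$ is sufficiently large.

**Theorem 4.** *There are universal constants $c,C_0>0$ with the following property. Let $m\ge2$ and $0<r\le1/2$, and suppose that*
$$B\ge C_0\sqrt{\ln m}\,\ln(mn/r),\qquad\Psi(r,a)\le1.$$
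*Then there is a distribution with $L_1^*=0$ for which, with probability at least $1/4$, some $h\in\mathcal H$ satisfies*
$$\tilde R(h)=\hat R(h)\le r\qquad\text{and}\qquad R(h)\ge r+c\,\Psi(r,a).$$

At fixed confidence, the remainders in Eqs. (5) and (6) are therefore optimal up to a constant in all three regimes, including the term $\ln m$ in the third. Some condition on $B$ is unavoidable. Every $h\in\mathcal H$ has $\hat R(h)\ge2(m-1)/(e^{2B}+m-1)$, so $\hat R(h)\le r$ already forces $B\ge\frac12\ln((m-1)/r)$.

Theorem 4 concerns bounds that are uniform over $\mathcal H$. The next theorem applies to every algorithm, even one that sees exact label distributions.

**Theorem 5.** *Let $a\le r\le1/2$ and $B\ge C_0\ln(m/r)$, with $C_0$ a large universal constant. For every learning algorithm there is a distribution with $(x\mapsto d_x)\in\mathcal H$ and $L_1^*\le r$ on which its expected error is at least $L_1^*+\sqrt{ra}/140$.*

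In this setting some $h\in\mathcal H$ has $\bar R(h)=0$, and every such $h$ has $\tilde R(h)=\hat L_1$. Eq. (5) and Bernstein's inequality bound its excess error by $C(\sqrt{r(a+b)}+a+b)$. Integrating over $\delta$ shows that the minimax excess error is $\Theta(B\sqrt{rm/n})$, and that fitting the rest degrees attains it.

### 5.2 Comparison and Discussion

Table 1 lists the remainders that earlier results give for $\mathcal H$. The general results apply because $u_h$, $u_h+\ell_h$ and their square roots are $O(1)$-Lipschitz in the scores for the $L_\infty$-norm.

| Result | Order of the remainder |
|---|---|
| Wang and Geng [2021] | $m^{3/2}\sqrt a$ |
| Via Maurer [2016] | $\sqrt{ma}$ |
| Via Lei *et al.* [2019] | $\sqrt{a\Gamma}$ |
| Via Reeve and Kabán [2020] | $\sqrt{ra\Gamma}+a\Gamma$ |
| **Theorem 3, matched by Theorem 4** | $\Psi(r,a)\le\sqrt{ra}+a$ |

Table 1: Remainders at empirical loss $r$, for fixed $\delta$ and $B\ge1$. Here $\Gamma=\ln^3(eBmn)$.

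Theorem 3 gains a factor of order at least $\sqrt\Gamma$ over the optimistic bound at every $r$. For $r\le a$ the gain is of order at least $\Gamma\ln(ea/r)$. In particular, even the logarithm-free rate $\sqrt{ra}+a$ is not optimal for small losses.

## 6 Conclusion

We have bounded the error of the maximum entropy model by a joint loss on the highest label and the rest degrees, and we have identified the optimal remainder. The analysis rests on an exact representation of the softmax as a randomized model.

The upper bounds hold for all parameter values. The lower bounds concern fixed confidence, high dimension and $B$ above a polylogarithmic threshold. We do not claim optimality outside that range.

## References

[Andrews and Mallows, 1974] D. F. Andrews and C. L. Mallows. Scale mixtures of normal distributions. *Journal of the Royal Statistical Society B*, 36(1), 1974.

[Biggs and Guedj, 2022] F. Biggs and B. Guedj. On margins and derandomisation in PAC-Bayes. In *AISTATS*, 2022.

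[Bousquet, 2002] O. Bousquet. A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique*, 334(6), 2002.

[Catoni, 2007] O. Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.

[Daniely and Shalev-Shwartz, 2014] A. Daniely and S. Shalev-Shwartz. Optimal learners for multiclass problems. In *COLT*, 2014.

[Daniely *et al.*, 2011] A. Daniely, S. Sabato, S. Ben-David, and S. Shalev-Shwartz. Multiclass learnability and the ERM principle. In *COLT*, 2011.

[Devroye *et al.*, 1996] L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

[Geng, 2016] X. Geng. Label distribution learning. *IEEE Transactions on Knowledge and Data Engineering*, 28(7), 2016.

[Germain *et al.*, 2009] P. Germain, A. Lacasse, F. Laviolette, and M. Marchand. PAC-Bayesian learning of linear classifiers. In *ICML*, 2009.

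[Grønlund *et al.*, 2020] A. Grønlund, L. Kamma, and K. G. Larsen. Near-tight margin-based generalization bounds for support vector machines. In *ICML*, 2020.

[Langford and Shawe-Taylor, 2002] J. Langford and J. Shawe-Taylor. PAC-Bayes & margins. In *NIPS*, 2002.

[Larsen and Schalburg, 2025] K. G. Larsen and N. Schalburg. Tight generalization bounds for large-margin halfspaces. arXiv:2502.13692, 2025.

[Ledoux and Talagrand, 1991] M. Ledoux and M. Talagrand. *Probability in Banach Spaces*. Springer, 1991.

[Lei *et al.*, 2019] Y. Lei, Ü. Dogan, D.-X. Zhou, and M. Kloft. Data-dependent generalization bounds for multi-class classification. *IEEE Transactions on Information Theory*, 65(5), 2019.

[Lemire Paquin *et al.*, 2026] A. Lemire Paquin, B. Chaib-Draa, and P. Giguère. Smoothness-based derandomization of PAC-Bayes bounds. arXiv:2606.19105, 2026.

[Maurer, 2016] A. Maurer. A vector-contraction inequality for Rademacher complexities. In *ALT*, 2016.

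[McAllester, 2003] D. McAllester. Simplified PAC-Bayesian margin bounds. In *COLT*, 2003.

[Reeve and Kabán, 2020] H. W. J. Reeve and A. Kabán. Optimistic bounds for multi-output prediction. arXiv:2002.09769, 2020.

[Srebro *et al.*, 2010] N. Srebro, K. Sridharan, and A. Tewari. Smoothness, low noise and fast rates. In *NIPS*, 2010.

[Stefanski and Carroll, 1990] L. A. Stefanski and R. J. Carroll. Deconvoluting kernel density estimators. *Statistics*, 21(2), 1990.

[Wang and Geng, 2019] J. Wang and X. Geng. Theoretical analysis of label distribution learning. In *AAAI*, 2019.

[Wang and Geng, 2021] J. Wang and X. Geng. Learn the highest label and rest label description degrees. In *IJCAI*, pages 3097–3103, 2021.

## Supplementary Material

### A Standard Tools

**(T1) Change of measure.** $\mathbb E_QF\le\mathrm{KL}(Q\|P)+\ln\mathbb E_Pe^F$.

**(T2)** [Catoni, 2007]. Fix $\beta>0$, a prior $P$ and losses $\phi_\theta(x)\in[0,1]$. With probability at least $1-\delta$, for all $Q$,
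$$(1-e^{-\beta})\,\mathbb E_Q\mathbb E\phi_\theta\le\beta\,\mathbb E_Q\hat{\mathbb E}\phi_\theta+\frac{\mathrm{KL}(Q\|P)+\ln(1/\delta)}n.$$
This form follows from $\mathbb Ee^{-\beta\phi}\le\exp(-(1-e^{-\beta})\mathbb E\phi)$, Markov's inequality and (T1).

**(T3)** [Bousquet, 2002]. Let $Z=\sup_\phi(\hat{\mathbb E}\phi-\mathbb E\phi)$ over a countable class of $[0,1]$-valued functions with variances at most $\sigma^2$. With probability at least $1-e^{-s}$,
$$Z\le2\mathbb EZ+\sqrt{2\sigma^2s/n}+4s/(3n).$$
The class we apply this to is continuous in $W$, so countability is no restriction.

**(T4)** [Ledoux and Talagrand, 1991]. For independent uniform signs $\sigma_i$, $L$-Lipschitz functions $\psi_i$ and any bounded set of vectors $s$,
$$\mathbb E\sup_s\sum_i\sigma_i\psi_i(s_i)\le L\,\mathbb E\sup_s\sum_i\sigma_is_i.$$

### B Proofs for Section 3

**Proof of Theorem 1.** On the coordinates $j\ne y_x$, the $L_1$-norms of $h_x$, $d_x$ and $h_x-d_x$ are $u_h$, $1-d_x^{y_x}$ and $\ell_h$. The triangle inequality gives
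$$|u_h-\ell_h|\le1-d_x^{y_x}\le u_h+\ell_h. \tag{7}$$
Averaging over the sample proves Eq. (3).

If $f(x)=y_x$, Eq. (7) gives $1-d_x^{f(x)}\le u_h+\ell_h$. If $f(x)=j\ne y_x$, then $h_x^j\ge h_x^{y_x}$, so
$$1-d_x^j\le(1-h_x^{y_x})+(h_x^j-d_x^j)\le u_h+\ell_h.$$
Taking expectations finishes the proof. ∎

**Proof of Theorem 2.** Let $p=\mathrm{SF}(z)$, $s_2=\sum_jp_j^2$ and $s_3=\sum_jp_j^3$. Let $\mathcal L=\frac12\sum_j\partial^2/\partial z_j^2$, and define
$$\pi(z)=(1-\mathcal L/2)^2\,\mathrm{SF}(z).$$

*Step 1: $\pi(z)$ is a probability vector.* Its coordinates sum to $(1-\mathcal L/2)^21=1$. For a monomial $p^\alpha$ of degree $\nu$, the function $\ln p^\alpha$ has gradient $\alpha-\nu p$ and Laplacian $-\nu(1-s_2)$. Hence
$$\mathcal Lp^\alpha=\tfrac12p^\alpha\left(\|\alpha-\nu p\|_2^2-\nu(1-s_2)\right).$$
In particular,
$$\mathcal Lp_k=p_k(s_2-p_k),\qquad \mathcal Lp_k^2=p_k^2(1-4p_k+3s_2),$$
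$$\mathcal L(p_kp_j^2)=p_kp_j^2\left(1+2\,\mathbb I(j=k)-3p_k-6p_j+6s_2\right).$$
Summing the third identity over $j$ and subtracting the second gives
$$\mathcal L^2p_k=p_k\left[(s_2-p_k)(1-6p_k)-6(s_3-s_2^2)\right].$$
Therefore
$$\pi^k(z)=p_k\left[1-\tfrac34(s_2-p_k)(1+2p_k)-\tfrac32(s_3-s_2^2)\right].$$
Since $s_2\le p_k^2+(1-p_k)^2$, we have
$$(s_2-p_k)(1+2p_k)\le(1-p_k)(1-4p_k^2)\le1.$$
Also $s_3-s_2^2\le s_2^{3/2}-s_2^2\le27/256$. The bracket is thus at least $\frac14-\frac{81}{512}>0$.

*Step 2: inversion.* Let $\xi\sim N(0,I_m)$ and $F(\tau)=\mathbb E\,\mathrm{SF}(z+\sqrt\tau\xi)$. The derivatives of SF of each order are bounded, so the heat equation gives $\mathbb E\pi(z+\sqrt\tau\xi)=F-F'+F''/4$. If $\tau$ is independent of $\xi$ with density $4\tau e^{-2\tau}$ on $(0,\infty)$, integration by parts yields
$$\mathbb E\pi(z+\sqrt\tau\xi)=\int_0^\infty\tau\left(e^{-2\tau}F(\tau)\right)''d\tau=F(0)=\mathrm{SF}(z). \tag{8}$$

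*Step 3: the randomized model.* Let $\theta=(\tau,V)$. Under $Q_W$, draw $\tau$ as above, and obtain $V$ by adding independent $N(0,\tau/\Lambda_1^2)$ noise to each entry of $W$. Put $P=Q_0$ and
$$\pi_\theta(x,o)=\mathbb E_\xi\,\pi\left(V^\top x+o+\sqrt{\tau(1-\|x\|_2^2/\Lambda_1^2)}\;\xi\right).$$
Given $\tau$, the argument of $\pi$ has law $N(W^\top x+o,\tau I_m)$, so Eq. (8) gives the identity. Finally, $\mathbb E[1/\tau]=2$, so $\mathrm{KL}(Q_W\|P)=\mathbb E[A(W)/(2\tau)]=A(W)$. ∎

**Proof of Lemma 1.** Write $\hat u=\hat{\mathbb E}u_h$. For each integer $k\ge0$, apply (T2) to $\phi_\theta(x)=1-\pi_\theta^{y_x}(x,0)$, with $\beta_k=2^k/\sqrt n$ and failure probability $\delta2^{-k-1}$. Use Theorem 2 and $1/(1-e^{-\beta})\le1+1/\beta$. With probability at least $1-\delta$, for all $k$ and $W$,
$$\mathbb Eu_h\le(1+\beta_k)\hat u+(1+1/\beta_k)(K+k)/n. \tag{9}$$

Any two scores differ by at most $\sqrt{2A(W)}$, so $\frac12e^{-\sqrt{2K}}\le\hat u\le1\le K$. Choose $k\ge0$ with $2^k\le\sqrt{K/\hat u}<2^{k+1}$. Then
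$$k\le\frac{\ln(2K)+\sqrt{2K}}{2\ln2}\le2K,\qquad\beta_k\hat u\le\sqrt{\hat uK/n},\qquad1/\beta_k\le2\sqrt{n\hat u/K}.$$
Substituting these into Eq. (9) proves the lemma. ∎

**Proof of Lemma 2.** Take the prior $N(0,\Lambda_1^{-2}I)$ on matrices $V$, and the posterior $Q=N(W/\sqrt v,\Lambda_1^{-2}I)$. Their KL divergence is $A(W)/(2v)$.

Let $\phi_V(x)$ be the probability, over $\xi\sim N(0,I_m)$, that some coordinate $j\ne y_x$ of $V^\top x+\sqrt{1-\|x\|_2^2/\Lambda_1^2}\,\xi$ is at least coordinate $y_x$. Neither the prior nor $\phi$ depends on $v$ or $\kappa$. With $z=W^\top x$,
$$\Phi(x):=\mathbb E_Q\phi_V(x)=\mathbb P_\xi\left(\exists j\ne y_x:\ z_j+\sqrt v\xi_j\ge z_{y_x}+\sqrt v\xi_{y_x}\right).$$
If $f(x)\ne y_x$, then $\Phi(x)\ge1/2$.

The Chernoff bound and Hölder's inequality give
$$\Phi(x)\le e^{\kappa^2v}\sum_{j\ne y_x}\left(h_x^j/h_x^{y_x}\right)^\kappa\le e^{\kappa^2v}m^{1-\kappa}\left(\frac{u_h}{1-u_h}\right)^\kappa.$$
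So $\Phi\le e^{\kappa^2v}m^{1-\kappa}(2u_h)^\kappa$ when $u_h\le1/2$. The same bound is trivial when $u_h>1/2$. By concavity, $\hat{\mathbb E}\Phi\le e^{\kappa^2v}m^{1-\kappa}\hat R(h)^\kappa$. Now apply (T2) with $\beta=1$, noting that $2/(1-e^{-1})\le4$. ∎

**Proof of Lemma 3.** Fix an integer $k\ge1$. All suprema below range over $A(W)\le k$. Put $Z_k=\sup(\hat{\mathbb E}O_h-\mathbb EO_h)$.

Draw auxiliary labels $Y_i\sim d_{x_i}$ independently, and let $I=\{i:Y_i\ne y_{x_i}\}$, so that $\mathbb E|I|=nL_1^*$. Write $d_i=d_{x_i}^{Y_i}>0$ and $h_i=h_{x_i}^{Y_i}$. Then
$$O_h(x_i)=\mathbb E_{Y_i}\left[\mathbb I(i\in I)\min\{h_i/d_i,1\}\right].$$
Let the offset $o_i$ equal $\ln(1+1/d_i)$ in coordinate $Y_i$ and zero elsewhere, and set
$$s_i(W)=\mathrm{SF}^{Y_i}(W^\top x_i+o_i)=\frac{(1+d_i)h_i}{d_i+h_i}.$$
Then $\min\{h_i/d_i,1\}=\psi_i(s_i)$, where $\psi_i(s)=\min\{s/(1+d_i-s),1\}$. The function $\psi_i$ has slope at most 4 on $[0,(1+d_i)/2]$ and is constant on the rest of $[0,1]$. Symmetrization, Jensen's inequality and (T4) give
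$$\mathbb EZ_k\le\frac8n\,\mathbb E\sup\sum_{i\in I}\sigma_i\left(s_i(W)-\tfrac12\right).$$

Condition on the $x_i$ and $Y_i$. By Theorem 2 and (T1), for every $\lambda>0$,
$$\lambda\sup\sum_{i\in I}\sigma_i\left(s_i(W)-\tfrac12\right)\le k+\ln\mathbb E_P\exp\left(\lambda\sum_{i\in I}\sigma_i\left(\pi_\theta^{Y_i}(x_i,o_i)-\tfrac12\right)\right).$$
By Jensen's inequality and $\cosh z\le e^{z^2/2}$, the mean of the right side over $\sigma$ is at most $k+\lambda^2|I|/8$. Optimizing $\lambda$ bounds the conditional mean of the supremum by $\sqrt{k|I|/2}$. Hence $\mathbb EZ_k\le\sqrt{32kL_1^*/n}$.

Since $0\le O_h\le1-d_x^{y_x}$, the variance of $O_h$ is at most $L_1^*$. Apply (T3) with $s=k+\ln(1/\delta)$ and take a union bound over $k\ge1$. For a given $W$, choose $k=\lfloor A(W)\rfloor+1$, so that $k\le s\le K$. The lemma follows from $2\sqrt{32}+\sqrt2\le13$. ∎

### C Proof of Theorem 3

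By Bernstein's inequality, for each $i\in\{1,2\}$, with probability at least $1-\delta/5$,
$$L_i^*\le\hat L_i+C\left(\sqrt{\hat L_ib}+b\right). \tag{10}$$
We work on the event where these two bounds and Lemmas 1–3, each with $\delta/5$, all hold.

By Eq. (7) and $\hat L_1\le\hat L_2$, every $r$ allowed in Eq. (5) or Eq. (6) satisfies $\hat R(h)\le2r$. Every $r$ allowed in Eq. (5) also satisfies $\hat L_1\le r$. Note that $g\ge1$ and $t\le\sqrt{a/r}$. Since $e^t-1\ge te^{t/2}$, we also have
$$r=\frac a{(e^t-1)^2}\le\frac a{t^2}e^{-t}. \tag{11}$$

**Case $a\le r$.** Here $t<1$, so $\Psi=a/t\ge\sqrt{ra}\ge a$. It therefore suffices to obtain a remainder $CD$, where $D=\sqrt{r(a+b)}+a+b$.

Lemma 1 gives $\mathbb Eu_h\le\hat{\mathbb E}u_h+CD$. With Eq. (1), this proves Eq. (6).

For Eq. (5), Eq. (10) gives both $L_1^*\le\hat L_1+CD$ and $L_1^*\le C(r+b)$. Lemma 3 then gives $\hat{\mathbb E}O_h-\mathbb EO_h\le CD$. By Eq. (4),
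$$\mathbb E\ell_h\le\bar R(h)+CD.$$
If $r\ge\tilde R(h)$, Theorem 1 now yields $R(h)\le r+CD$. If $r\ge\bar R(h)+\hat L_2$, the same conclusion follows from the second bound of Eq. (1) and Eq. (10).

**Case $a>r$.** We claim that $\mathbb P(f(x)\ne y_x)\le C(\Psi+b)$.

If $t\le2g$, apply Lemma 2 with $\kappa=1$ and $v=t$. The claim follows from
$$e^t\hat R(h)\le2r+2\sqrt{ra}\le4a/t\qquad\text{and}\qquad a/t\le2\Psi.$$

If $t>2g$, then $\Psi=ag/t^2$. We may assume $a\le t^2$, since otherwise $\Psi>1$. Then $r\le e^{-t}$ by Eq. (11). Apply Lemma 2 with $\kappa=2g/t$ and $v=t^2/(4g)$. The claim follows from
$$e^{\kappa^2v}m^{1-\kappa}\hat R(h)^\kappa\le2me^{-g}\le2a/t^2\le2\Psi\qquad\text{and}\qquad a/(2v)=2\Psi.$$

Since $R(h)\le L_1^*+\mathbb P(f(x)\ne y_x)$, the claim proves Eq. (6). Bounding $L_1^*$ by Eq. (10), with $\hat L_1\le r$, proves Eq. (5). ∎

### D Proofs for Section 5

The constructions build on three known ideas. Grønlund *et al.* [2020] make errors on points that the sample misses. Daniely *et al.* [2011] and Daniely and Shalev-Shwartz [2014] index labels by subsets. Hiding random signs on unseen points is classical [Devroye *et al.*, 1996].

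**Common layout.** By rescaling, assume $\Lambda_1=\sqrt2$, so the constraint is $\|w_j\|_2^2\le B^2/2$. The layout has integer parameters $N\ge1$ and $1\le s\le\log_2m$, and a mass $p\le1$.

There are $G=\lfloor m/2^s\rfloor$ blocks. Block $l$ owns $2^s$ labels, named $(l,T)$ for $T\subseteq[s]$, and it has $N$ clusters. Cluster $\nu$ of block $l$ consists of the $s$ *atoms*
$$x_{l,\nu,i}=e_{l,i}+e'_{l,\nu},\qquad i\in[s].$$
There is one further instance, the *anchor* $e_0$. The vectors $e_0,e_{l,i},e'_{l,\nu}$ are orthonormal. The atoms share the mass $p$ equally, and the anchor has mass $1-p$.

In every model below, label 1 has weight $B/4$ on $e_0$, and unspecified weights are zero. Put $\eta=2me^{-B/4}$.

**Proof of Theorem 4.** Give degree one to label 1 at the anchor, and to label $(l,\emptyset)$ at every atom of block $l$. Then $L_1^*=0$ and $\ell_h=u_h$, so $\tilde R=\hat R$. The loss $2u_h$ at the anchor is at most $\eta$. Taking $C_0$ large makes $\eta$ smaller than any prescribed constant multiple of $r/n$.

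We split at a universal threshold $t_0\ge1$, which is fixed at the end of Case 1. The constant $C_0$ is chosen last.

**Case 1: $t>t_0$.** Let $\rho=t^2/a$. Then $\Psi=\min\{t,g\}/\rho\le1$, so $\rho\ge1$. Eq. (11) then gives $t\le\ln(1/r)$.

*Parameters.* Choose integers $j$ and $s$ as follows.

- If $m\ge e+\rho$, put $s=j=\lfloor\min\{t,\log_2m\}\rfloor$.
- Otherwise, put $s=1$ and $j=\lfloor\min\{t,\ln(e+\rho)\}\rfloor$.

In both cases $1\le j\le t$ and $\Psi/4\le j/\rho\le2\Psi$. Let $k=\lfloor B^2/(400t^2)\rfloor$. For large $C_0$ we have $k\ge1$, and hence $k\ge B^2/(800t^2)$.

Take $N=k2^j$, and give each atom the mass $\omega=j\ln2/(2sn)$. The total mass is
$$p=GNs\omega\le\frac{2^{j-s}j}{400\rho}. \tag{12}$$
If $s=j$, this is at most 1 because $j/\rho\le2$. In the other case it is at most 1 because $j2^{j-1}\le e^j\le e+\rho\le4\rho$.

*Missed atoms.* View the training set as the first $n$ terms of an infinite i.i.d. sequence. Let $n'$ be an independent Poisson variable with mean $2n$. Chebyshev's inequality gives $\mathbb P(n'<n)\le2/n\le0.01$, since $n\ge mB^2/t^2$ is large.

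The atoms are missed by the first $n'$ terms independently, each with probability $2^{-j/s}$. Let $T_{l,\nu}\subseteq[s]$ be the set of missed positions in cluster $(l,\nu)$. For either choice of $s$, it equals any given nonempty $T$ with probability $2^{-j}$. Thus
$$X_{l,T}=|\{\nu:T_{l,\nu}=T\}|$$
is binomial with mean $k$, and
$$\mathbb E\min\{X_{l,T},k\}=k-\tfrac12\mathbb E|X_{l,T}-k|\ge k-\tfrac12\sqrt k\ge k/2. \tag{13}$$

*The model.* Put $M=8t+\ln m$, and assign the following weights.

- Label $(l,\emptyset)$ has weight $M+4t$ on every $e_{l,i}$.
- Label $(l,T)$ with $T\ne\emptyset$ has weight $M$ on $e_{l,i}$ for each $i\in T$. It also selects $\min\{X_{l,T},k\}$ clusters $\nu$ with $T_{l,\nu}=T$, and has weight $8t$ on their vectors $e'_{l,\nu}$.

Every squared norm is at most
$$B^2/16+s(12t+\ln m)^2+64t^2k.$$
The last term is at most $0.16B^2$. The middle term is at most $B^2/16$ for large $C_0$, because $s\le\log_2m$ and $t\le\ln(1/r)$. Hence $h\in\mathcal H$.

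*Empirical loss.* Suppose $n'\ge n$, and consider a training atom $x_{l,\nu,i}$. Then $i\notin T_{l,\nu}$. The true label scores $M+4t$, at most $2^s$ labels score $M$, and all others score at most $8t$. Thus $2u_h\le2(2^s+1)e^{-4t}\le2^{s+2}e^{-4t}$.

With probability at least $0.99$, at most $100np$ training points are atoms. By Eq. (12) and $r\ge ae^{-2t}$, we then have
$$\hat R(h)\le2^jj\,e^{-4t}\,a/t^2+\eta\le ae^{-3t}+\eta\le re^{-t}+\eta\le r.$$

*Error.* In a cluster selected by $(l,T)$, every atom with $i\in T$ is misclassified, because $M+8t>M+4t$. Therefore
$$R(h)\ge F:=\omega\sum_{l}\sum_{T\ne\emptyset}|T|\min\{X_{l,T},k\}.$$
Always $F\le F_0:=\omega Gks2^{s-1}$, and $\mathbb EF\ge F_0/2$ by Eq. (13). So $F\ge F_0/4$ with probability at least $1/3$.

Since $G2^s\ge m/2$, we have
$$\frac{F_0}4\ge\frac{mkj\ln2}{32n}\ge c_1\Psi$$
for an absolute constant $c_1\in(0,1/2)$ that does not depend on $t_0$. Set $t_0=\ln(2/c_1)$. Eq. (11) gives $r\le\Psi e^{-t}\le c_1\Psi/2$, so $R(h)\ge r+c_1\Psi/2$.

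The three events used above hold together with probability at least $1/3-0.02>1/4$. The existence of a suitable $h$ depends only on the training set, so Case 1 is complete.

**Case 2: $t\le t_0$.** Take $s=1$, so that $G\ge m/3$. Put
$$\varepsilon=e^{-t_0}/100,\qquad\gamma=\varepsilon\sqrt{a/r}\le0.01,\qquad p=r(1+\gamma/10),\qquad k=\frac{B^2}{4\gamma^2}=\frac{nr}{4\varepsilon^2m}\ge2.$$
Choose $N$ so large that any $n$ atoms have total mass at most $r\gamma/20$.

*The model.* Both labels of block $l$ have weight $B/4$ on $e_{l,1}$. Call a block *light* if it contains at most $k$ training points. In a light block, the true label also has weight $\gamma$ on $e'_{l,\nu}$ for every sampled atom. All squared norms are at most $B^2/8+k\gamma^2<B^2/2$.

*Empirical loss.* Given that a training point is an atom, Markov's inequality shows that its block fails to be light with probability at most $2np/(Gk)\le48\varepsilon^2\le1/200$. So with probability at least $0.98$, at most $np/4$ training points lie in blocks that are not light.

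Let $n_1$ be the number of training points that are atoms. By Chebyshev's inequality, $|n_1-np|\le np\gamma/100$ except with probability
$$\frac{10^4}{np\gamma^2}\le\frac{10^4}{\varepsilon^2mB^2}\le0.02.$$
On these two events, at least $np/2$ training points lie in light blocks.

The loss $2u_h$ is at most $1+\eta$ at every atom. At a sampled atom of a light block it is at most $2/(1+e^\gamma)+\eta\le1-0.4\gamma+\eta$. Hence
$$\hat R(h)\le p(1+0.01\gamma-0.2\gamma)+\eta\le r(1-0.09\gamma)+\eta<r.$$
The last step uses $r\gamma=\varepsilon\sqrt{ra}\ge\varepsilon r/n$ and a large $C_0$.

*Error.* At every unsampled atom, the two labels of its block are tied. Raise the weight of each label $(l,\{1\})$ on $e_{l,1}$ slightly, keeping $h\in\mathcal H$ and $\hat R(h)\le r$. All unsampled atoms are now misclassified, so
$$R(h)\ge p-r\gamma/20=r+\varepsilon\sqrt{ra}/20.$$
Finally, $\Psi\le a/t=\sqrt{ra}\,(e^t-1)/t\le e^{t_0}\sqrt{ra}$. ∎

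*Remark.* Under the assumptions of Theorem 4, the terms $\sqrt{rb}+b$ of Theorem 3 are $O(\Psi)$ for fixed $\delta$. If $t\le1$, then $\Psi\ge\max\{\sqrt{ra},a\}$ and $a\ge1/n$. If $t>1$, then $t\le\ln(1/r)\le B$, so $\Psi\ge a/t^2\ge\max\{r,1/n\}$.

**Proof of Theorem 5.** Use the layout with $s=1$, $p=r$ and $N=\lceil2nr/G\rceil$. Since $nr\ge mB^2$, we have $N\le12nr/m$. Put $\gamma=\sqrt{a/r}/7$, so that $N\gamma^2\le B^2/4$.

Both labels of block $l$ have weight $B/4$ on $e_{l,1}$. Label $(l,\emptyset)$ also has weight $\pm\gamma$ on each $e'_{l,\nu}$, with independent uniform signs. This model lies in $\mathcal H$, and we take it as the true label distribution $d$.

For large $C_0$ we have $\eta\le r/2$. The anchor has Bayes error at most $\eta$. At an atom, the two labels of its block have total degree at least $1-\eta$. Hence $L_1^*\le r/2+\eta\le r$. At an atom, the highest degree also exceeds every other degree by at least $(1-\eta)\tanh(\gamma/2)\ge\gamma/5$.

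A test instance is an unsampled atom with probability at least $r(1-nr/(GN))\ge r/2$. Its sign is then independent of the training data, so any algorithm misses its highest label with probability at least $1/2$. Averaged over the signs, the expected excess error is at least
$$\frac r2\cdot\frac12\cdot\frac\gamma5=\frac{\sqrt{ra}}{140}.$$
Some choice of signs attains at least this average. ∎
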